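**REVERSE ACCUMULATION AT ATTRACTIVE FIXED POINTS OF BRANCHING PROGRAMS**

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y:=\Phi(y,u)$ be a linearly convergent iteration whose step is a program with branches. The step need not be a contraction or even continuous, and $I-\Phi_y$ may be singular on every branch. We show that reverse accumulation can still deliver gradients to the same order of accuracy as the fixed point, while storing one graph of $\Phi$. We assume that the program is definable (for example, built from arithmetic, exp, log and comparisons) and has bounded Jacobians. The result is local, and holds outside a lower dimensional set of parameters.

If each step multiplies the Euclidean error by at most $\tau<1$, and $\|I-\Phi_y\|\le\Lambda$, the reverse phase attains any rate above $\sqrt{1-(1-\tau)^2/\Lambda^2}$ per evaluation. This is exactly the best dimension-independent rate for methods which see values and Jacobians, randomized or not. So the reverse phase can need the square of the forward number of iterations per digit.

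The forward cost is recovered up to a constant if the Jacobians are nonexpansive in the Euclidean norm. With randomization it is recovered up to logarithmic factors if they are nonexpansive in an unknown weighted $\infty$ norm, or if $\Phi$ itself is nonexpansive in any unknown norm. In each case attraction is measured in the same norm.

**1. Introduction.** Suppose that a computation contains an iteration $y:=\Phi(y,u)$ converging to $y_*(u)$. To carry a reverse sweep across it we must form $r\,\nabla_u y_*$ for a given adjoint (row) vector $r$. Christianson [6] showed how to do this by sweeping repeatedly through the graph of the last step. His method stores one graph, converges as fast as the forward iteration, and loses no order of accuracy. It requires that $\Phi'$ be Lipschitz and that $\|\Phi_y\|<1$.

For a smooth constructor, the second condition amounts to saying that the fixed point attracts. For a constructor with branches it says much more. A solver which relaxes the worst equation, or normalizes its residual, takes decisions according to the *direction* of the error. Its branches therefore meet at the fixed point for every value of $u$. Convergence tells us only that each Jacobian shrinks the particular errors for which it is selected. We ask whether this is enough for a cheap gradient, and at what price.

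Earlier results constrain the Jacobians in all directions. Gilbert [11] treats smooth iterations with spectral radius below one, and Griewank *et al* [13] allow varying preconditioners under a contractivity condition. For nonsmooth Lipschitz maps, Bolte, Le, Pauwels and Silveti-Falls [4] require $I-\Phi_y$ to be invertible for every generalized Jacobian. Bolte, Pauwels and Vaiter [5] and Grazzi, Pontil and Salzo [12] prove convergence and rates under contraction. Pauwels [18] combines several generalized gradients to differentiate optimal values without an invertibility condition. A user who can supply a smooth regular equation for $y_*$ may differentiate that instead [7]. Here we assume that only the constructor is available.

Our method is to let the constructor choose its branches again. At each reverse step we displace the fixed point slightly, in the direction of the adjoint residual, and record a new graph there. Attraction forces the selected branch to act on that direction.

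In section 2 we show that every graph recorded near the fixed point gives an almost exact linear equation for $\nabla_u y_*$. Section 3 combines these equations in an algorithm, and section 4 gives its error and stopping criteria. In section 5 we prove that its rate is optimal. Section 6 treats other norms, and the final section states what remains open.

**2. The Derivative Equation on a Branch.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. *Definable* means definable in a fixed o-minimal structure on the real field [10]. One such structure contains everything built in finitely many steps from arithmetic, roots, exp, log, comparisons, and trigonometric functions of bounded arguments.

**Definition 2.1** Let $U\subset R^p$ be open and definable. A *program* consists of a finite partition of $R^q\times U$ into definable sets $\Omega_\sigma$, one for each execution path, and definable $C^1$ maps $\Phi_\sigma$ into $R^q$, each given on an open set containing $\Omega_\sigma$. On $\Omega_\sigma$ we put

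$$\Phi=\Phi_\sigma,\qquad A=\nabla_y\Phi_\sigma,\qquad B=\nabla_u\Phi_\sigma .$$

The program is an *attractive constructor* for a definable map $y_*:U\to R^q$ if for each $u$ there are a norm $\|\cdot\|_X$, a constant $0<\tau<1$, and a neighbourhood of $y_*(u)$ on which

(a) $\|\Phi(y,u)-y_*(u)\|_X\le\tau\|y-y_*(u)\|_X$,

(b) $A(y,u)$ is bounded.

We scale the norm and choose $D$ so that $\|e\|_X\le\|e\|\le D\|e\|_X$.

The matrices $A,B$ are those which automatic differentiation delivers, including at ties. An *evaluation* records a graph. A *tangent sweep* through it gives $Av$, and a *reverse sweep* gives $\lambda A$ and $\lambda B$. Each sweep costs a constant multiple of the evaluation.

Nothing is assumed about how the branches fit together. Powers of a program are programs, so an iteration with bounded Jacobians and errors $\|e_k\|\le c\tau^k\|e_0\|$ is covered by passing to a power.

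**Example 2.2** (i) Let $H$ be nonsingular with unit rows $H_i$, and let $q\ge2$. To solve $Hy=u$, choose $i$ to maximize $|H_iy-u_i|$ and put

$$\Phi(y,u)=y-H_i^T(H_iy-u_i).$$

The squared error falls from $\|e\|^2$ to $\|e\|^2-\|He\|_\infty^2$, so this constructor is attractive. But $I-A$ has rank one on every path. Reverse sweeps through a single graph can produce only one nonzero component of the gradient $rH^{-1}$.

(ii) Let $\Phi(y,u)=u+G(y-u)$ on $R^2$, where

$$G(a,b)=\left(\tfrac12a,\ \tfrac12\max(|a|,|b|)-|b|\right).$$

This map is continuous, and it halves the $\infty$ norm of the error, with $y_*(u)=u$. Start at $y_0=0$, with $|u_2|<|u_1|$ and $u_2/u_1$ irrational. The ratio $x=b/|a|$ evolves by $x\mapsto1-2|x|$ and stays irrational in $(-1,1)$. Every Jacobian on the orbit is thus lower triangular with last diagonal entry $\pm1$.

It follows that differentiating any number of steps gives $0$ or $2$ for $\partial y_2/\partial u_2$. So does the iteration of [6] on any graph from the orbit. The true value is $1$.

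**Theorem 2.3** Let $\Phi$ be an attractive constructor for $y_*$. For all $u$ outside a definable set of dimension less than $p$, the derivative $W=\nabla_uy_*(u)$ exists, and there is a constant $C$ such that, as $e=y-y_*(u)\to0$,

$$\|A(y,u)W+B(y,u)-W\|\le C\|e\|, \tag{1}$$

$$\Phi(y,u)-y_*(u)=A(y,u)e+o(\|e\|). \tag{2}$$

For Lipschitz functions, (1) corresponds to the projection formula of Bianchi, Hachem and Schechtman [2], and (2) to the semismoothness theorem of Bolte, Daniilidis and Lewis [3]. We follow their arguments, with attraction in place of continuity.

Proof: We use Loi's theorem on Verdier stratifications [15]. Given finitely many definable subsets of $R^n$, there is a finite partition of $R^n$ into definable $C^1$ submanifolds, called strata, with two properties. Each given set is a union of strata. If $x$ lies in a stratum $S$ and in the closure of another stratum $S'$, then for $x'\in S'$ near $x$ every unit vector of $T_xS$ is within $O(\|x'-x\|)$ of $T_{x'}S'$.

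Apply this to the graphs $\Gamma_\sigma$ of $\Phi$ over the sets $\Omega_\sigma$, and to $\Gamma=\{(y_*(u),u,y_*(u)):u\in U\}$. Discard those $u$ near which $y_*$ is not $C^1$, and those whose point of $\Gamma$ lies in a stratum of dimension less than $p$. The discarded set is definable and has dimension less than $p$. For any other $u$, the stratum $S$ through $x=(y_*,u,y_*)$ has tangent space $\{(W\dot u,\dot u,W\dot u):\dot u\in R^p\}$.

Let $x'=(y,u,\Phi(y,u))$ lie in the stratum $S'\subset\Gamma_\sigma$. The linear map $(\dot y,\dot u,\dot z)\mapsto A\dot y+B\dot u-\dot z$ vanishes on $T_{x'}S'$. If $e=0$ then $S'=S$, which gives (1). Otherwise $S'\ne S$, and $\|x'-x\|=O(\|e\|)$ by (a). There are finitely many strata, so for small $e$ the closure of $S'$ contains $x$. Hence

$$\|AW+B-W\|\le c\|e\|\,(1+\|A\|+\|B\|).$$

Now $A$ is bounded and $\|B\|\le\|AW+B-W\|+(1+\|A\|)\|W\|$. So (1) follows once $c\|e\|\le\frac12$.

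Suppose (2) fails. Then for some $\eta>0$ and some path $\sigma$, there are arbitrarily small $e\neq0$ on that path with $\|\Phi-y_*-Ae\|\ge\eta\|e\|$. Definable choice gives a curve $e(s)$ of such points with $\|e(s)\|=s$ for all small $s>0$. By the monotonicity theorem [10] the curve is $C^1$ for small $s$, and the bounded functions $e(s)/s$ and $A$ have limits $v$ and $A_0$ along it. The components of $e'(s)$ have limits, possibly infinite, and l'Hôpital's rule shows that $e'(s)\to v$.

Along the curve $d\Phi/ds=Ae'\to A_0v$, and $\Phi\to y_*$ by (a). Thus $(\Phi-y_*)/s$ and $Ae/s$ both tend to $A_0v$, a contradiction.

QED.

We call $u$ *regular* if the conclusions of Theorem 2.3 hold there. For the rest of the paper, except in the lower bounds, we fix a regular $u$.

Let $\hat y$ be the computed fixed point and $t>0$ a displacement. A *run* in the direction of a unit vector $v$ consists of $N$ steps of the iteration from $\hat y+tv$. We write $P=A_N\cdots A_1$ for the product of its Jacobians. We say that a statement holds *for small displacements* if there are $\beta\in(0,1)$ and $t_0>0$ such that it holds whenever

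$$t\le t_0\quad\text{and}\quad\|\hat y-y_*\|\le\beta t .$$

**Lemma 2.4** Fix $N$ and $\eta>0$. For small displacements, every run stays within $2Dt$ of $y_*$ and satisfies $\|Pv\|_X\le(\tau^N+\eta)\|v\|_X$.

Proof: The errors satisfy $\|e_k\|_X\le\tau^k\|e_0\|_X$ and $\|e_0-tv\|\le\beta t$, which gives the first claim. By (2) and (b), $e_N=Pe_0+o(t)$ uniformly in $v$, and $P$ is bounded. So $\|Pv\|_X\le\tau^N\|v\|_X+O(\beta)+o(1)$, while $\|v\|_X\ge1/D$.

QED.

**3. Implementation Strategy.** By (1), every graph gives an equation $(I-A)W\approx B$. No single one need determine $W$, but we can combine rows from several.

We keep two row vectors, the accumulated gradient $\bar u$ and the *adjoint residual* $\rho$. Initially $\bar u=0$ and $\rho=r$. An *adjoint step* with seed $\lambda$ is the update

$$\rho:=\rho-\lambda+\lambda A,\qquad\bar u:=\bar u+\lambda B .$$

It takes one reverse sweep. The method of [6] amounts to using the seed $\lambda=\rho$ and the same graph every time.

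**Lemma 3.1** After any sequence of adjoint steps with seeds $\lambda_j$, on graphs recorded at points $y_j$ near $y_*$,

$$\|\bar u-rW\|\le\|\rho\|\,\|W\|+C\sum_j\|\lambda_j\|\,\|y_j-y_*\| .$$

Proof: The vector $\bar u+\rho W$ starts at $rW$, and a step changes it by $\lambda(AW+B-W)$. Apply (1).

QED.

So it suffices to drive $\rho$ to zero with summable seeds.

**Algorithm 3.2** Given $r$ and $t$, proceed as follows.

Step 1. Find $\hat y$ by any method, without recording a graph. Set $\rho=r$ and $\bar u=0$.

Step 2. Set $v=\rho^T/\|\rho\|$, and record the graph of one evaluation of $\Phi$ at $(\hat y+tv,u)$.

Step 3. Form $w=(I-A)v$ by a tangent sweep. Form $\zeta=w^T(I-A)$ and $w^TB$ by a reverse sweep.

Step 4. With $\alpha=\|\rho\|\,\|w\|^2/\|\zeta\|^2$, set $\rho:=\rho-\alpha\zeta$ and $\bar u:=\bar u+\alpha w^TB$.

Step 5. Discard the graph. Stop if $\rho$ is small enough (see §4), and otherwise go to Step 2.

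In the *damped variant*, Steps 3 and 4 are replaced by one adjoint step with seed $\rho/2$.

Both versions store one graph and a fixed number of vectors. Step 4 is an adjoint step with seed $\alpha w^T$. It is the projection used in matching pursuit [16], with the constructor serving to select the row $\zeta$.

**4. Error Estimates and Stopping Criteria.** Define

$$\mu=\liminf_{y\to y_*}\frac{\|y-\Phi(y,u)\|}{\|y-y_*\|},\qquad\Lambda=\limsup_{y\to y_*}\|I-A(y,u)\| .$$

Attraction gives $\mu\ge(1-\tau)/D$, and (2) gives $\mu\le\Lambda$. In particular $\mu\ge1-\tau$ if attraction holds in the Euclidean norm.

**Theorem 4.1** Let $\Phi$ be an attractive constructor, let $u$ be regular, and let $\sqrt{1-\mu^2/\Lambda^2}<\theta<1$. There is a constant $C'$ such that for small displacements, and all $r$ and $m$, after $m$ passes of Algorithm 3.2

$$\|\rho\|\le\theta^m\|r\|,\qquad\|\bar u-rW\|\le(\theta^m\|W\|+C't)\,\|r\| .$$

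If attraction holds in the Euclidean norm and $\limsup_{y\to y_*}\|A\|\le1$, then the damped variant satisfies the same bounds for any $\sqrt{(1+\tau)/2}<\theta<1$.

Proof: The graph is recorded at $y_*+e$, where $\|e-tv\|\le\beta t$. By (2) we have $\|(I-A)e\|\ge(\mu-o(1))\|e\|$. Hence, uniformly in $v$ as $t\to0$,

$$\|w\|\ge\mu(1-\beta)-\Lambda\beta-o(1). \tag{3}$$

Since $\zeta v=\|w\|^2$, Step 4 removes from $\rho$ its component along $\zeta$. This multiplies $\|\rho\|^2$ by

$$1-\frac{\|w\|^4}{\|\zeta\|^2}\le1-\frac{\|w\|^2}{\|I-A\|^2}.$$

For small $\beta$ and $t$, (3) makes this factor at most $\theta^2$ and gives $\|w\|\ge\mu/2$. Also $\|\zeta\|\ge\|w\|^2$, so the seed has norm at most $\|\rho\|/\|w\|\le2\|\rho\|/\mu$. Lemma 3.1 gives the result with $C'=4C/(\mu(1-\theta))$.

The damped variant replaces $\rho$ by $\rho(I+A)/2$. This multiplies $\|\rho\|^2$ by

$$\tfrac14\left(1+2v^TAv+\|v^TA\|^2\right)\le\tfrac12(1+\tau+\eta)+o(1),$$

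by Lemma 2.4 with $N=1$. Choose $\eta$ small and apply Lemma 3.1 again.

QED.

The stopping criteria follow. By (3), the choice $\beta=\mu/(4\Lambda)$ permits $\theta^2=1-\mu^2/(5\Lambda^2)$. Near the fixed point, it is then enough to end the forward and reverse phases when

$$\|\hat y-\Phi(\hat y,u)\|\le\tfrac12\mu\beta t\qquad\text{and}\qquad\|\rho\|\le t\|r\|$$

respectively. The fixed point and the gradient both have error $O(t)$, and the reverse phase uses at most $\lceil10(\Lambda/\mu)^2\ln(1/t)\rceil$ evaluations. This count depends on $p$, $q$ and the number of branches only through $\Lambda/\mu$. The constants $C'$ and $t_0$ depend on the program and on $u$.

Under its extra hypothesis, which Example 2.2(i) satisfies, the damped variant uses $O(\ln(1/t)/(1-\tau))$ evaluations. This is the order of the bound in [6].

**5. Optimality of the Rate.** With Euclidean attraction and fixed $\Lambda$, the forward phase gains a digit in $O(1/(1-\tau))$ steps, while Theorem 4.1 allows the reverse phase $O(1/(1-\tau)^2)$. We now show that the square is necessary, and that the rate is exact.

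We use programs of the form

$$\Phi(y,u)=y-J(e)\,e,\qquad e=y-Wu, \tag{4}$$

where the matrix $J(e)$ takes finitely many values, each on a semialgebraic set. Here $y_*(u)=Wu$, $A=I-J$ and $B=JW$. Every $u$ is regular, and (1) and (2) hold with no error terms.

A *method* is given a unit vector $r$ and the exact value $y_*(0)=0$. It chooses at most $m$ points $(y,u)$, adaptively and possibly at random. At each it is told $\Phi$ and the *entire* matrices $A$ and $B$, so that sweeps are free. It then returns $\bar u$. It has *error* $\epsilon$ on a class of programs if $E\|\bar u-rW\|^2\le\epsilon^2\|W\|^2$ for every member and every unit $r$.

**Lemma 5.1** Let $J(\cdot)$ be fixed or random, with each value of the form $a\zeta$ for a column $a$ and a row $\zeta$. Suppose a method has error $\epsilon$ on the resulting programs (4), for all $W$. Run it with $W$ having independent $N(0,1/p)$ entries, independent of $J$, and let $S$ be the span of the rows $\zeta$ which it meets. Then

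$$\left(1-\frac mp\right)E\,\mathrm{dist}(r,S)^2\le\kappa\,\epsilon^2,\qquad\text{where }\kappa=\left(1+\sqrt{q/p}\right)^2+\frac1p .$$

Proof: We use Gaussian conditioning, as in [1]. Fix $J$ and the random choices of the method. Each answer is determined by $Wu$ and $\zeta W$, and we reveal these in turn. Each is a linear observation of $W$ chosen on the basis of earlier observations. By induction, the component of $W$ orthogonal to all the observations keeps its original Gaussian law, conditionally on them.

This component is $\Pi_1W\Pi_2$, where $\Pi_1$ projects onto $S^\perp$ and $\Pi_2$ projects onto the orthogonal complement of the queried vectors $u$. So the conditional variance of $rW$, summed over components, is $\|r\Pi_1\|^2\,\mathrm{rank}(\Pi_2)/p$. This bounds the conditional mean square error of $\bar u$ from below, and $\mathrm{rank}(\Pi_2)\ge p-m$.

Finally $E\|W\|^2\le\kappa$, because $E\|W\|\le1+\sqrt{q/p}$ [8] and $\mathrm{Var}\|W\|\le1/p$ by the Gaussian Poincaré inequality.

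QED.

**Theorem 5.2** Let $0<\tau<1$ and $K=\Lambda/(1-\tau)>1$. Consider the programs (4) for which $\|J(e)\|\le\Lambda$ and $\|e-J(e)e\|\le\tau\|e\|$ for all $e$. The least error which can be guaranteed on this class in all dimensions, using $m$ evaluations, is exactly

$$(1-K^{-2})^{m/2},$$

and Algorithm 3.2 attains it. In fixed dimensions $q\ge m+4$ and $p>m$, every method has

$$\epsilon^2\ge\frac{1-m/p}{\kappa}\left(1+\frac{1+(q-3)/(K^2-1)}{q-m-3}\right)^{-m}. \tag{5}$$

Proof: Run Algorithm 3.2 at $u=0$ with $\hat y=0$. Then $\|w\|\ge1-\tau$ and $C=0$, so the proof of Theorem 4.1 gives the stated error. The matching lower bound follows from (5) by letting $p\to\infty$ and then $q\to\infty$.

To prove (5) we make every new answer contain a fresh direction, in the manner of Nemirovski and Yudin [17]. Let $\{a_c\}$ be a finite $\delta$-net of the unit sphere, and put $\gamma=(1-\tau+(1+\Lambda)\delta)/\Lambda$. Take $\delta$ so small that $\gamma<1$ and $\Lambda\gamma<1$. Choose independent uniformly distributed unit vectors $n_c\perp a_c$, and set

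$$\zeta_c=\Lambda\left(\gamma a_c+\sqrt{1-\gamma^2}\,n_c\right)^T,\qquad J(e)=a_c\zeta_c,$$

where $c$ is the first index which maximizes $a_c^Te$. Then $\|J\|=\Lambda$ and $Ja_c=\Lambda\gamma a_c$. A unit vector $e$ is within $\delta$ of its $a_c$, so

$$\|e-Je\|\le1-\Lambda\gamma+(1+\Lambda)\delta=\tau .$$

By homogeneity, each of these programs belongs to the class.

Fix $W$ and the random choices of the method, and identify rows with columns. Before a given evaluation, let $S$ be the span of the rows met so far. Let $\rho$ be the component of $r$ orthogonal to $S$. We may suppose $\rho\ne0$, and we put $v=\rho/\|\rho\|$. If the evaluation meets an old index, $\rho$ does not change. If it meets a new index $c$, then $a=a_c$ is determined by the past, and $n_c=g/\|g\|$ for a fresh standard Gaussian vector $g$ in $a^\perp$.

Let $T=S+\mathrm{span}(v,a)$ and $\nu=\dim T^\perp\ge q-m-1$. Write $g=g_1+g_2$ with $g_1\in T\cap a^\perp$ and $g_2\in T^\perp$. Let $b=\zeta_cv$, and let $d$ be the length of the projection of $\zeta_c$ on $T^\perp$. The projection of $\zeta_c$ on $S^\perp$ has squared length at least $b^2+d^2$. Adjoining $\zeta_c$ to $S$ therefore multiplies $\|\rho\|^2$ by at least $1/(1+b^2/d^2)$. Now

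$$\frac bd=\frac{\gamma(1-\gamma^2)^{-1/2}(v^Ta)\|g\|+v^Tg_1}{\|g_2\|}.$$

On squaring, the cross term has mean zero by the symmetry $g\mapsto-g$. The vectors $g_1,g_2$ are independent, and

$$E\|g_2\|^{-2}=\frac1{\nu-2},\qquad E\frac{\|g\|^2}{\|g_2\|^2}=1+\frac{q-1-\nu}{\nu-2}=\frac{q-3}{\nu-2}.$$

Hence

$$E\frac{b^2}{d^2}\le\omega:=\frac{1+(q-3)\gamma^2/(1-\gamma^2)}{q-m-3}.$$

By Jensen's inequality, each evaluation multiplies $\|\rho\|^2$ by at least $1/(1+\omega)$ in conditional mean. So at the end $E\,\mathrm{dist}(r,S)^2\ge(1+\omega)^{-m}$. Apply Lemma 5.1 and let $\delta\to0$, so that $\gamma\to1/K$.

QED.

The dimension need not be large. If $p=q\ge12$, $K^2\ge2$ and $m\le q/4$, then (5) gives $\epsilon^2\ge\frac1{10}e^{-4m/K^2}$. So error $\epsilon$ requires at least

$$\tfrac14\min\left\{q,\ K^2\ln\frac1{10\epsilon^2}\right\}$$

evaluations. A very short program shows the same effect.

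**Example 5.3** Let $p=q$ and $0<\alpha\le\frac12$. With $e=y-Wu$ and $\mathrm{sign}(0)=1$, put

$$\Phi(y,u)=y-\alpha\|e\|_\infty\,\mathrm{sign}(e).$$

This is attractive in the $\infty$ norm with $\tau=1-\alpha$, and $\|A\|_\infty\le1+\alpha$. Its Euclidean constants satisfy $\mu\ge\alpha$ and $\Lambda=\alpha\sqrt q$, so Theorem 4.1 gains a digit in $O(q)$ evaluations.

Each $J$ has rank one, with $\zeta$ a coordinate vector. For $r=(1,\dots,1)/\sqrt q$ we thus have $\mathrm{dist}(r,S)^2\ge1-m/q$. By Lemma 5.1, error $1/5$ requires more than $q/2$ evaluations. Yet for $\alpha=\frac12$ the forward iteration gains a bit at every step.

**6. Nonexpansive Steps in Other Norms.** Weighted $\infty$ norms are natural for relaxation methods and dynamic programming, and the weights are often unknown. Example 5.3 shows that, in the $\infty$ norm, Jacobians of norm $1+(1-\tau)$ can already force a cost proportional to the dimension. We now show that for Jacobians of norm at most one the overhead is polylogarithmic.

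To *reverse a run* with seed $\lambda$, we make an adjoint step on each of its graphs, last first, using the output $\lambda A$ of each step as the next seed. The net effect is $\rho:=\rho-\lambda+\lambda P$. For fixed $N$, the contribution to the sum in Lemma 3.1 is $O(t\|\lambda\|)$. Runs can be regenerated from their starting points, so only $N$ graphs need be held at once.

**Theorem 6.1** Let $\Phi$ be an attractive constructor and let $u$ be regular. Suppose that the norm of attraction is $\|e\|_X=\max_{i\le Q}|\psi_ie|$ for some row vectors $\psi_i$, and that $\|A\|_X\le1$ near $y_*$. Let $0<\delta<1$ and $L=\ln(4QD/\delta)$.

There are a constant $C'$ and a randomized algorithm, which knows $\tau,Q,D$ but not the $\psi_i$, with the following property. For small displacements, with probability at least $1-\delta$, it achieves for every $r$ and $m$

$$\|\bar u-rW\|\le(2^{-m}\|W\|+C't)\,\|r\|$$

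using $O((L^7+mL^4)/(1-\tau))$ evaluations and sweeps.

For a weighted $\infty$ norm, $Q=q$ and $D$ is $\sqrt q$ times the ratio of the extreme weights. The proof assembles a contraction out of runs. It adapts the random projection argument of the cut-matching game of Khandekar, Rao and Vazirani [14], with the constructor in the place of the matching player.

Proof: For a positive integer $h$ put

$$s=16h,\qquad n=\lceil256h\ln(2D)\rceil,\qquad N=\left\lceil\frac{\ln(30\sqrt h)}{1-\tau}\right\rceil .$$

Choose $h=O(L)$ so that $129\,nQ^2he^{-h}\le\delta$. By Lemma 2.4 we may assume that every run satisfies

$$\|Pv\|_X\le\frac{\|v\|_X}{15\sqrt h}. \tag{6}$$

Start with $M=I$, and repeat the following round $n$ times. Draw fresh standard Gaussian vectors $g_1,\dots,g_s$. Form each $Mg_l$ by tangent sweeps, and make a run in that direction (in any direction if $Mg_l=0$). Let $P_l$ be its Jacobian. Then replace $M$ by

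$$M'=\left(\frac12I+\frac1{2s}\sum_lP_l\right)M .$$

The matrix $M$ is held only as a list of runs.

Extend the list of $\psi_i$ by their negatives. Put $x_i=\psi_iM$ and $R=\max_i\|x_i\|$, so that $R\le1$ initially. Call a round *good* if for all $i,j,l$

$$|(x_i-x_j)g_l|^2\le2h\|x_i-x_j\|^2,\qquad\frac1s\sum_l(x_ig_l)^2\ge\frac12\|x_i\|^2 . \tag{7}$$

By the Gaussian and chi-squared tail bounds, each inequality of the first kind fails with probability at most $2e^{-h}$, and each of the second kind with probability at most $e^{-s/16}$. A round thus fails with conditional probability at most $(8Q^2s+Q)e^{-h}$. So all rounds are good with probability at least $1-\delta$.

We claim that a good round multiplies $R^2$ by at most $1-1/(128h)$. Fix $i$. The dual unit ball is the convex hull of the $\psi_j$, and $\|P_l\|_X\le1$. Hence $\psi_iP_l=\sum_j\pi_{lj}\psi_j$ for some probability vectors $\pi_l$. It follows that $x_i'=\psi_iM'$ is the mean of a random vector $Z$ which equals $x_i$ with probability $\frac12$, and otherwise equals $x_j$, with $l$ uniform and $j$ drawn from $\pi_l$.

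If $\|x_i\|<R/2$ then $\|x_i'\|\le3R/4$, which suffices. So suppose $\|x_i\|\ge R/2$. With $Z'$ an independent copy of $Z$,

$$R^2-\|x_i'\|^2\ \ge\ \tfrac12E\|Z-Z'\|^2\ \ge\ \frac1{4s}\sum_{l,j}\pi_{lj}\|x_i-x_j\|^2\ \ge\ \frac1{8h}\cdot\frac1s\sum_l\left(x_ig_l-\psi_iP_lMg_l\right)^2 .$$

The last step uses (7) and convexity. The $\pi_l$ depend on the $g_l$, but this does no harm, since (7) holds for all pairs at once.

Taking $x_j=-x_i$ in (7), for each $i$, gives $\|Mg_l\|_X\le\sqrt{2h}\,R$. So $|\psi_iP_lMg_l|\le R/10$ by (6). The root mean square over $l$ of $x_ig_l$ is at least $R/\sqrt8$, and $1/\sqrt8-1/10>1/4$. The right hand side above is therefore at least $R^2/(128h)$, which proves the claim.

After $n$ good rounds $R\le1/(2D)$, and so $\|M\|\le DR\le\frac12$. Reversing the stored runs, round by round from the last, replaces $\rho$ by $\rho M$. Every factor of $M$ is nonexpansive in $\|\cdot\|_X$, so every seed has norm at most $D\|\rho\|$. Do this $m$ times and apply Lemma 3.1.

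Building $M$ costs $O(n^2s^2N)$ evaluations and sweeps, and each application costs $O(nsN)$. Since $n=O(L^2)$, $s=O(L)$ and $N=O(L/(1-\tau))$, the total is as stated.

QED.

If the map $\Phi$ is itself nonexpansive, and hence continuous, then any norm will do and the runs can be chosen independently.

**Theorem 6.2** Let $\Phi$ be an attractive constructor and let $u$ be regular. Suppose that $y\mapsto\Phi(y,u)$ is nonexpansive near $y_*$ in the norm of attraction. Put $N=\lceil\ln(4qD)/(1-\tau)\rceil$. Repeat $m$ times: make two runs of length $N$ from independent uniform points of the Euclidean ball with centre $\hat y$ and radius $t$, and reverse both with the same seed $\rho/2$. Then there is a constant $C'$ such that, for small displacements,

$$\left(E\|\bar u-rW\|^2\right)^{1/2}\le\left(D\,(5/8)^{m/2}\|W\|+C't\right)\|r\| .$$

The cost is $2mN$ evaluations and as many reverse sweeps.

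Proof: Let $\Psi=\Phi^N(\cdot,u)$. The starting points which follow a given sequence of paths form a definable set, whose boundary has measure zero. So almost surely $P$ is the true Jacobian of $\Psi$, and $\|P\|_X\le1$. By the divergence theorem for Lipschitz maps, its mean is

$$\bar P=\frac qt\,E\left[(\Psi(\hat y+tv)-y_*)\,v^T\right],$$

with $v$ uniform on the unit sphere. Attraction now gives $\|\bar P\|_X\le2qD\tau^N\le\frac12$.

After $m$ repetitions $\rho=rS_1\cdots S_m$, where the factors $S_k=(P_k+P_k')/2$ are independent. For any quadratic form $F$ on matrices,

$$E\,F(S_k)=\tfrac12E\,F(P_k)+\tfrac12F(\bar P).$$

Applying this to each factor in turn, and summing over the $2^m$ choices $Z_k\in\{P_k,\bar P\}$, we get

$$E\|\rho\|^2=2^{-m}\sum E\|rZ_1\cdots Z_m\|^2\le D^2\|r\|^2\left(\frac{1+1/4}2\right)^m .$$

The root mean square norms of the seeds are therefore summable. All the runs stay within $2Dt$ of $y_*$, so Lemma 3.1 and Minkowski's inequality finish the proof.

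QED.

The two theorems have no common extension to discontinuous programs in an arbitrary unknown norm.

**Proposition 6.3** Let $D\ge2$ and $p=q\ge c_0D^{13}$, where $c_0$ is a suitable absolute constant. Consider the programs (4) which have $\tau=\frac12$ and $\|A\|_X\le1$ in some norm with $\|e\|_X\le\|e\|\le D\|e\|_X$. A method with error $1/(8q)$ on this class needs at least $\frac1{16}D\ln q$ evaluations.

Proof: Dereziński, Epperly and Meyer [9, Theorem 2.8, with both parameters $\frac12$] prove the following for $q\ge c_0D^{13}$. A randomized algorithm which finds $x$ with $\|Hx-b\|\le\|b\|/q$ with probability at least $5/6$, for all $b$ and all symmetric $H$ of condition number at most $D$, needs at least $\frac18D\ln q$ products with $H$.

Given such an $H$, put $\|e\|_X=\|He\|/\|H\|$. Take a $1/(2D)$-net of the unit sphere, select $a_c$ as in Theorem 5.2, and let

$$J=a_c\,a_c^TH^2/\|Ha_c\|^2 .$$

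Then $A=I-J$ is an orthogonal projection for $\|\cdot\|_X$ and annihilates $a_c$. So $\|Ae\|_X\le\|e\|/(2D)\le\frac12\|e\|_X$, and the program belongs to the class.

We may assume $m\le q/2$, since otherwise the bound holds already. Draw $W$ as in Lemma 5.1 and simulate the method with $r=b^T/\|b\|$, using the two products $Ha_c$ and $H^2a_c$ for each evaluation. The lemma gives $E\,\mathrm{dist}(r,S)^2\le10/(64q^2)$. Hence $\mathrm{dist}(r,S)\le1/q$ with probability at least $5/6$. In that event a least squares combination of the known vectors $Ha_c$ is an acceptable $x$. Thus $2m\ge\frac18D\ln q$.

QED.

**7. Conclusion.** For definable programs with bounded Jacobians, attraction is enough for reverse accumulation at all parameters outside a lower dimensional set. Recording a fresh graph in the direction of the adjoint residual preserves the storage and the order of accuracy of the classical method. Equality of the forward and reverse rates is lost in general, and Theorem 5.2 gives the exact worst case loss. It is recovered up to constant or logarithmic factors under the nonexpansiveness conditions of Theorems 4.1, 6.1 and 6.2.

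Three limitations remain. The estimates are local, and we give no procedure for computing $C$ or $t_0$. The lower bounds apply to methods which see values and Jacobians, and do not restrict methods which analyse the text of the program. Finally, our hard examples are discontinuous, and we have not determined the best rate for continuous constructors whose Jacobians expand.
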